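\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\On}{\mathrm{O}(n)}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Clipping in the Wrong Basis:\\ Sharp Rates for Heavy-Tailed Noise with Unknown Axes of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If every coordinate of the gradient noise is nearly symmetric, coordinate-wise clipping beats the classical heavy-tailed lower bounds and converges even when the noise has no mean. Both the assumption and the method refer to a basis. We determine the cost of not knowing that basis. For convex and strongly convex problems in any fixed dimension, we find the minimax error up to constant factors, jointly in the number $K$ of queries and the misalignment $\theta$ of the basis, for every tail index $\alpha\in(0,2]$. In the convex case, misalignment adds a term of order $\theta^{2/\alpha-1}K^{-(\alpha-1)/\alpha}$ if $\alpha>1$, of order $\theta\ln(e/\theta)/\ln(eK)$ if $\alpha=1$, and of order $\theta^{\alpha^2}$ if $\alpha<1$. Consequently, a method that commutes with even one orthogonal map other than a signed permutation cannot attain the improved rates, and cannot converge in the worst case if $\alpha<1$. This covers norm clipping, layer-wise clipping and normalized methods, and it holds even for exactly symmetric coordinates. We also prove a tight dimension-free bound for nonconvex problems, and we show that under Cauchy noise the optimal error floor of rotation-equivariant methods is asymptotic to $\pi^{-1}\sqrt n\ln n$ in natural units.
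\end{abstract}

\section{Introduction}

Gradient clipping is the standard safeguard against heavy-tailed noise in stochastic optimization. It is applied either to each coordinate or to the Euclidean norm, and the two versions are often treated as interchangeable up to factors of the dimension. We compare them, and the classes of methods they represent, on the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\{F(x):=f(x)+h(x)\},
\end{equation}
where $f$ is smooth, $h$ is closed and convex, and $\nabla f$ is observed through a noisy oracle.

Suppose first that the noise is unbiased and has a bounded moment of order $\alpha\in(1,2]$. The optimal oracle complexities are then $\epsilon^{-\alpha/(\alpha-1)}$ for convex problems \cite{ny}, and $\epsilon^{-\alpha/(2(\alpha-1))}$ and $\epsilon^{-(3\alpha-2)/(\alpha-1)}$ for strongly convex and nonconvex problems \cite{zhang}; see \cite{weak} for recent results under weak moments. Symmetry of the noise allows better rates. Puchkin et al.\ \cite{puchkin} recovered the light-tailed rates with coordinate-wise medians when each noise coordinate is symmetric. He \cite{he} assumed only that the two tails of each coordinate are nearly balanced. For every $\alpha\in(0,2]$, coordinate-wise clipping then has complexity $\mathcal O(\epsilon^{-(\alpha+2)/\alpha})$ on convex problems, with similar gains in the other two settings.

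These assumptions concern the $n$ marginals of the noise in one basis, and the methods operate in the same basis. Norm clipping, in contrast, ignores the basis. This suggests the following question.
\begin{center}
\textit{How well must a method know the axes along which the noise is symmetric?}
\end{center}

A small example shows that something is at stake. Draw $m\ge0$ with probability $2^{-m-1}$, and let the noise be a uniformly random permutation of
\begin{equation}\label{toy}
(2^m-1,\ 2^m-1,\ 1-2^{m+1}).
\end{equation}
Each coordinate is symmetric about zero, yet the coordinates always sum to $-1$. (This is a variant of \cite[Example 2.6]{prww}.) If the gradient is $(1,1,1)/3$, every answer of the oracle is orthogonal to it. A method that commutes with the reflection in that plane cannot distinguish the gradient from its negative.

The example uses an infinite mean and one particular reflection. We show that the obstruction is present for every $\alpha<2$ and any two different systems of axes, however close, and we compute its size. Table \ref{tab} lists the consequences for methods that ignore the basis.

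\begin{table}[h]
\centering\small
\caption{Optimal oracle complexity as $\epsilon\to0$, in a fixed dimension $n\ge2$. The last three columns hold for both noise models. Upper bounds for known axes go back, up to logarithms, to \cite{puchkin,he}.}\label{tab}
\smallskip
\begin{tabular}{c|cc|ccc}
\hline
&\multicolumn{2}{c|}{known axes}&\multicolumn{3}{c}{unknown axes, or rotation-equivariant methods}\\
&symmetric&nearly symmetric&$\alpha\in(1,2]$&$\alpha=1$&$\alpha\in(0,1)$\\
\hline
&&&&&\\[-9pt]
convex&$\epsilon^{-2}$&$\epsilon^{-(\alpha+2)/\alpha}$&$\epsilon^{-\alpha/(\alpha-1)}$&$\exp\Theta(\epsilon^{-1})$&$\infty$\\
strongly convex&$\epsilon^{-1}$&$\epsilon^{-(\alpha+2)/(2\alpha)}$&$\epsilon^{-\alpha/(2(\alpha-1))}$&$\exp\Theta(\epsilon^{-1/2})$&$\infty$\\
\hline
\end{tabular}
\end{table}

We make three contributions.
\begin{itemize}
\item For an arbitrary set of candidate bases, we determine the minimax error of convex and strongly convex optimization, with no logarithmic gap in either the number of queries or the misalignment (Theorem \ref{thm:main}). At $\alpha=1$ the optimal rate is attained by randomizing the clipping threshold.
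\item We characterize the symmetries that a method may have. For $\alpha<2$, a method that commutes with an orthogonal matrix $Q$ can attain the known-axes rates if and only if $Q$ is a signed permutation (Corollary \ref{cor}). Thus coordinate-wise clipping beats every form of norm clipping in the exponent of $\epsilon$, already in dimension two.
\item In high dimension, we determine the nonconvex complexity of rotation-equivariant methods (Theorem \ref{thm:ncvx}) and their error floor under Cauchy noise, including its leading constant (Theorem \ref{thm:cauchy}).
\end{itemize}

The closest earlier work is in probability, where it has long been known that centers of symmetry need not add when means do not exist \cite{ferguson,chenshepp}. Rubin and Sellke \cite{rubin} characterized the laws of sums of two symmetric variables. Puccetti et al.\ \cite{prww} found all possible constant sums of $n$ Cauchy variables, and the lower bound in Theorem \ref{thm:cauchy} is a direct application of their theorem. Those results concern exact identities between laws. We need quantitative indistinguishability under moment constraints for any two prescribed bases, including the range $\alpha\ge1$ in which the center is unique. In optimization, Armacki et al.\ \cite{armacki} prove light-tailed rates for norm clipping and normalization when the \emph{joint} law of the noise is symmetric. Our results show that joint symmetry cannot be weakened to symmetry of the coordinates. The use of equivariance to prove lower bounds is familiar from learning theory \cite{ng}, where the resulting gap is in the dependence on the dimension.

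Section \ref{sec:not} sets up the model. Section \ref{sec:bv} studies gradient estimation under misalignment, and Section \ref{sec:cx} states the complexity results. All proofs are in Section \ref{sec:pf}.

\section{Notation and Assumptions}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\B$ for the closed unit ball of $\R^n$ with $n\ge2$, $e_1,\dots,e_n$ for the standard basis, and $\On$ for the orthogonal group. The map $\Pi_\tau$ projects each coordinate onto $[-\tau,\tau]$. A query at $x\in\mathrm{dom}\,h$ returns $G(x)=\nabla f(x)+N(x)$, with fresh randomness at each query. A \emph{method} knows $h$, may be adaptive and randomized, and outputs a point $\hat x\in\mathrm{dom}\,h$. We let $x^*$ be a minimizer of \eqref{prob} and $F^*=F(x^*)$.

Fix $\alpha\in(0,2]$, $\Lambda>0$, and a convexity modulus $\mu\in[0,1/2]$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(n,\alpha,\Lambda,\mu)$.

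\begin{assumption}\label{asp:f}
The function $h$ is proper, closed and convex, and $\mathrm{dom}\,h\subseteq\B$. On $\mathrm{dom}\,h$, the gradient $\nabla f$ is $1$-Lipschitz and has norm at most $1$.
\end{assumption}

\begin{definition}\label{def:noise}
A real random variable $\zeta$ is \emph{admissible} if it has a density $p$ such that
\begin{gather}
\E|\zeta|^\alpha\le\Lambda,\qquad p(u)\le\Lambda|u|^{-1-\alpha}\quad\forall |u|\ge1,\label{tail}\\
\big|\E[\zeta\,1\{|\zeta|\le r\}]\big|\le\Lambda r^{-\alpha},\qquad
r\,\big|\PP(\zeta>r)-\PP(\zeta<-r)\big|\le\Lambda r^{-\alpha}\quad\forall r\ge1.\label{near}
\end{gather}
A random vector $N$ is \emph{nearly symmetric along} $Q\in\On$ if $q^TN$ is admissible for every column $q$ of $Q$. It is \emph{symmetric along} $Q$ if, in addition, each $q^TN$ has the same law as $-q^TN$.
\end{definition}

Let $\cQ\subseteq\On$ be a closed set of candidate bases. We choose coordinates so that $I\in\cQ$.

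\begin{assumption}\label{asp:N}
There is an unknown $Q\in\cQ$ such that, for all $x\in\mathrm{dom}\,h$, the noise $N(x)$ is nearly symmetric along $Q$ (the \emph{nearly symmetric model}), or symmetric along $Q$ (the \emph{symmetric model}).
\end{assumption}

\begin{remark}
For $\cQ=\{I\}$, the nearly symmetric model is that of \cite[Assumptions 1(c) and 2]{he}, with the constants merged into $\Lambda$ and the cut-off points normalized to $1$. As in \cite{he,puchkin}, nothing is assumed about the dependence between coordinates.
\end{remark}

Permuting or reversing the columns of $Q$ does not affect Definition \ref{def:noise}. We therefore measure misalignment by
\[
\theta(Q)=\tfrac12\min_P\|QP-I\|\in[0,1],\qquad\theta(\cQ)=\max_{Q\in\cQ}\theta(Q),
\]
where $P$ ranges over the signed permutation matrices.

\begin{definition}
Let $h$ be the indicator function of $\B$. The \emph{rotation} of an instance $(f,G)$ by $Q\in\On$ is the instance with objective $f(Q^Tx)$ and oracle $QG(Q^Tx)$. A method is \emph{$Q$-equivariant} if, for every instance, its output on the rotated instance has the law of $Q\hat x$, where $\hat x$ is its output on the original one. It is \emph{rotation-equivariant} if this holds for all $Q\in\On$.
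\end{definition}

\section{Bias-Variance Trade-off under Misalignment}\label{sec:bv}

We first bound the error of clipping in the standard coordinates when these are not the axes of the noise. For $\tau\ge1$, define
\[
g_\tau(x)=\begin{cases}\Pi_\tau(G(x))&\text{in the nearly symmetric model},\\
m+\Pi_\tau(G^1-m)&\text{in the symmetric model}.\end{cases}
\]
In the second line, $G^1,\dots,G^{2\ell+1}$ are independent answers at $x$, where $\ell=\lceil3/\alpha\rceil$, and $m$ is their coordinate-wise median, as in \cite{puchkin}. Put $\iota=1$ in the nearly symmetric model and $\iota=0$ in the symmetric model. The two results of this section are proved in Section \ref{pf:bv}.

\begin{lemma}\label{lem:bv}
Suppose that Assumptions \ref{asp:f} and \ref{asp:N} hold, and let $\theta=\theta(\cQ)$. For all $x\in\mathrm{dom}\,h$ and $\tau\ge1$,
\begin{equation}\label{bv}
\|\E g_\tau(x)-\nabla f(x)\|\lesssim\iota\tau^{-\alpha}+\theta^{\min\{\alpha,1\}}\tau^{1-\alpha},\qquad
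\E\|g_\tau(x)-\nabla f(x)\|^2\lesssim\tau^{2-\alpha}.
\end{equation}
If $\alpha=1$ and $\ln\tau$ is drawn independently and uniformly from $[\ln\tau_-,\ln\tau_+]$, where $1\le\tau_-<\tau_+$, then
\begin{equation}\label{bvlog}
\|\E g_\tau(x)-\nabla f(x)\|\lesssim\frac{\iota}{\tau_-}+\frac{\theta\ln(e/\theta)}{\ln(\tau_+/\tau_-)}.
\end{equation}
\end{lemma}

For $\theta=0$ and $\iota=1$, \eqref{bv} is the trade-off of \cite{he}. The additional term decreases in $\tau$ if $\alpha>1$, is constant if $\alpha=1$, and increases if $\alpha<1$. In the last case, the two sources of bias compete with each other before the variance is even considered.

The next theorem will show that no estimator avoids these terms. It provides two laws that are hard to distinguish and have different centers in two given bases.

\begin{theorem}\label{thm:pair}
Let $Q\in\On$, $\theta=\theta(Q)$ and $\tau_0\ge1$, and let $M\ge0$ be an integer. If $M\ge1$, assume $\theta>0$, choose $R\in[2,2/\theta]$, and set $\tau_m=R^m\tau_0$. Let $d>0$ satisfy
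\begin{equation}\label{cond}
d\,\tau_0^\alpha\le1,\qquad d\sum_{m=1}^M\tau_m^{\alpha-1}\le\theta.
\end{equation}
Then there are a column $q$ of $Q$ and random vectors $X_0,X_1$ with the following properties.
\begin{enumerate}
\item[(i)] For all $0<c\le c_0(n,\alpha,\Lambda)$, the vector $cX_0$ is symmetric along $I$, and $c(X_1-dq)$ is nearly symmetric along $Q$. The latter is symmetric along $Q$ if $\tau_0=1$.
\item[(ii)] The Kullback--Leibler divergence satisfies $\mathrm{KL}(X_1\|X_0)\lesssim d^2\tau_M^{\alpha-2}$.
\end{enumerate}
\end{theorem}

\section{Complexity with Unknown Axes}\label{sec:cx}

\subsection{Convex and Strongly Convex Problems}\label{sec:cvx}

Let $\mathcal E_\mu(K,\cQ)$ be the infimum, over methods making at most $K$ queries, of the supremum of $\E[F(\hat x)-F^*]$ over instances that satisfy Assumptions \ref{asp:f} and \ref{asp:N} and have a $\mu$-strongly convex $f$. The case $\mu=0$ is ordinary convexity. Define
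\[
\rho(K,\theta)=\phi(K,\theta)+\begin{cases}K^{-\alpha/(\alpha+2)}&\text{in the nearly symmetric model},\\K^{-1/2}&\text{in the symmetric model},\end{cases}
\]
where $\phi(K,0)=0$ and, for $\theta>0$,
\[
\phi(K,\theta)=\begin{cases}
\theta^{2/\alpha-1}K^{-(\alpha-1)/\alpha}&\text{if }\alpha>1,\\
\theta\ln(e/\theta)/\ln(eK)&\text{if }\alpha=1,\\
\theta^{\alpha^2}&\text{if }\alpha<1,\text{ in the nearly symmetric model},\\
\theta^{\alpha}&\text{if }\alpha<1,\text{ in the symmetric model}.
\end{cases}
\]
Our upper bounds use the proximal iteration
\begin{equation}\label{alg}
x^{k+1}=\mathrm{prox}_{\eta_kh}\big(x^k-\eta_kg_\tau(x^k)\big),\qquad x^0\in\arg\min h,
\end{equation}
followed by averaging. With $\bar\tau=K^{\iota/(\alpha+2)}$, the threshold is
\begin{equation}\label{thr}
\tau=\begin{cases}
\max\{\bar\tau,(\theta^2K)^{1/\alpha}\}&\text{if }\alpha>1,\\
\bar\tau&\text{if }\alpha=1,\ \theta\le K^{-1/4},\\
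K^U,\ \text{with $U$ uniform on $[\frac13,\frac25]$ and redrawn at each step}&\text{if }\alpha=1,\ \theta>K^{-1/4},\\
\min\{\bar\tau,\theta^{-\alpha}\}&\text{if }\alpha<1.
\end{cases}
\end{equation}
The following theorem is our main result. It and its corollary are proved in Section \ref{pf:cvx}.

\begin{theorem}[\textbf{convex and strongly convex}]\label{thm:main}
In either noise model, for every $K\ge1$ and every closed set $\cQ\subseteq\On$ containing $I$,
\[
\mathcal E_0(K,\cQ)\asymp\rho(K,\theta(\cQ)),\qquad
\mathcal E_\mu(K,\cQ)\asymp\rho(K,\theta(\cQ))^2\quad\text{for }\mu>0.
\]
The upper bounds are attained by \eqref{alg} and \eqref{thr}. The lower bounds hold already when $h$ is the indicator of $\B$, $f$ is linear or quadratic, and the law of $N(x)$ does not depend on $x$.
\end{theorem}

\begin{remark}
(i) The set $\cQ$ matters only through $\theta(\cQ)$. Two candidate bases are as hard as a continuum of them.

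(ii) For $\alpha<2$, the rate of \cite{he} survives exactly when $\theta^{\min\{\alpha,1\}}\lesssim K^{-1/(\alpha+2)}$.

(iii) A bound on the first moment alone gives no uniform rate, since a mass $1/t$ placed at $t$ shifts the mean by one and is undetectable for large $t$. In our models with $\alpha=1$, the mere existence of axes of symmetry gives the rate $1/\ln K$.

(iv) The thresholds use $\alpha$ and $\theta$. The constants are uniform in $K$ and $\cQ$, but we do not determine their dependence on $n$ and $\alpha$.
\end{remark}

We now return to the setting of \cite{he}, in which the axes are the standard ones.

\begin{corollary}\label{cor}
Let $\cQ=\{I\}$, let $h$ be the indicator of $\B$, and let $Q\in\On$. In either model, every $Q$-equivariant method with $K$ queries has worst-case error $\gtrsim\rho(K,\theta(Q))$ on convex problems, and $\gtrsim\rho(K,\theta(Q))^2$ on strongly convex problems. For $\alpha<2$, the optimal rates $\rho(K,0)$ and $\rho(K,0)^2$ are attainable by $Q$-equivariant methods if and only if $Q$ is a signed permutation.
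\end{corollary}

\begin{remark}
When started at the origin, norm-clipped and normalized methods are rotation-equivariant, whatever their step sizes, thresholds, batch sizes and momentum. The same holds for methods based on geometric medians. Block-wise clipping is equivariant under rotations of each block. Corollary \ref{cor} therefore applies to it as soon as one block has two coordinates.
\end{remark}

\subsection{Nonconvex Problems}\label{sec:ncvx}

For nonconvex problems we seek bounds that do not depend on $n$, so we also bound the norm of the noise. The proof is in Section \ref{pf:ncvx}.

\begin{theorem}[\textbf{nonconvex}]\label{thm:ncvx}
Let $h$ be the indicator of $\B$. Consider the instances that satisfy Assumption \ref{asp:f}, Assumption \ref{asp:N} in the symmetric model, and $\E\|N(x)\|^\alpha\le\Lambda$ for all $x\in\B$. As $\epsilon\to0$, the number of queries needed to guarantee $\E\,\dist^2(0,\partial F(\hat x))\le\epsilon^2$, in the worst case over $n$, is
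\begin{enumerate}
\item[(i)] $\mathcal O(\epsilon^{-4})$ if $\cQ=\{I\}$ and $\alpha\in(0,2]$;
\item[(ii)] $\Theta(\epsilon^{-(3\alpha-2)/(\alpha-1)})$ if $\cQ=\On$ and $\alpha\in(1,2]$. The same holds for rotation-equivariant methods when $\cQ=\{I\}$.
\end{enumerate}
The constants depend only on $(\alpha,\Lambda)$.
\end{theorem}

\begin{remark}
The upper bounds combine known estimators with the momentum analysis of \cite{gao,he}. The new statement is the lower bound in (ii). It coincides with the bound of \cite{zhang} for noise with no symmetry at all.
\end{remark}

\subsection{The Error Floor under Cauchy Noise}\label{sec:cauchy}

Cauchy coordinates are the leading example of infinite-mean noise in \cite{he,puchkin}. For them we can identify the error floor with its dependence on the dimension. The proof is in Section \ref{pf:cauchy}.

\begin{theorem}[\textbf{Cauchy noise}]\label{thm:cauchy}
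Let $n\ge3$, $\mu\in(0,1/2]$ and $0<s\le\mu/(\sqrt n\ln n)$. Consider the instances satisfying Assumption \ref{asp:f} in which $h$ is the indicator of $\B$, $f$ is $\mu$-strongly convex, and each coordinate of $N(x)$ has density $s/(\pi(s^2+u^2))$. Let $\mathcal D_K$ be the infimum, over rotation-equivariant methods with $K$ queries, of the worst-case value of $(\E\|\hat x-x^*\|^2)^{1/2}$. Then
\[
\frac{s\sqrt n}{\pi\mu}\ln(n-1)\le\lim_{K\to\infty}\mathcal D_K\le\frac{s\sqrt n}{\pi\mu}\ln(2n).
\]
The upper bound is obtained by norm clipping with a log-uniform threshold.
\end{theorem}

On the same instances, the error of coordinate-wise clipping tends to zero.

\section{Proof of the Main Results}\label{sec:pf}

\subsection{Proof of the Results in Section \ref{sec:bv}}\label{pf:bv}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:bv}}]
Let $Q$ be as in Assumption \ref{asp:N}. After a signed permutation of its columns, $\|Q-I\|\le2\theta$. Let $g_\tau^Q$ be the estimator computed from the same answers in the correct basis: multiply the answers by $Q^T$, apply the rule defining $g_\tau$, and multiply the result by $Q$. We claim that
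\begin{equation}\label{right}
\|\E g_\tau^Q-\nabla f(x)\|\lesssim\iota\tau^{-\alpha}.
\end{equation}
In the symmetric model, each coordinate of $Q^T(g^Q_\tau-\nabla f(x))$ is an odd function of independent symmetric variables. It is integrable by \eqref{mom} below, so its mean is zero. In the nearly symmetric model, \eqref{right} follows from \cite[Lemma 2]{he}. Directly, \eqref{near} gives $|\E\Pi_\tau(\zeta)|\le2\Lambda\tau^{-\alpha}$, and the map $a\mapsto\E\Pi_\tau(a+\zeta)-a$ has derivative $-\PP(|a+\zeta|>\tau)=\mathcal O(\tau^{-\alpha})$ on $[-1,1]$.

In the nearly symmetric model, set $S=\|G(x)\|$ and $B=1$. In the symmetric model, let $N^l=G^l-\nabla f(x)$, let $S=\max_l\|N^l\|$, and let $B-1$ be the median of the numbers $\|N^l\|$. In both cases,
\begin{equation}\label{mom}
\E[S^\alpha B]+\E B^2\lesssim1.
\end{equation}
In the first case this follows from \eqref{tail}. In the second, for each $l$ we have $B-1\le B_l$, where $B_l$ is the $\ell$th largest of the other $2\ell$ norms. The variable $B_l$ is independent of $N^l$, and $\PP(B_l>u)\lesssim u^{-\alpha\ell}\le u^{-3}$ for $u\ge1$. Now use $S^\alpha B\le\sum_l\|N^l\|^\alpha(1+B_l)$.

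We next show that
\begin{equation}\label{comm}
\|g_\tau-g_\tau^Q\|\lesssim\min\{\theta S,B\tau\}\,1\{2S>\tau\}.
\end{equation}
In the symmetric model both estimators commute with translations, so we may replace each $G^l$ by $N^l$. In both models, the rule defining $g_\tau$ vanishes at zero and is Lipschitz, uniformly in $\tau$. Together with $\|Q-I\|\le2\theta$, this gives the bound $\theta S$. Every coordinate of the median, in either basis, is at most $B-1$ in absolute value. Hence both estimators have norm $\lesssim B\tau$. Finally, if $2S\le\tau$, nothing is clipped and both estimators return the first answer.

The same observations give $\|g_\tau-\nabla f(x)\|\lesssim B+\min\{S,\tau\}$. The second bound in \eqref{bv} follows from \eqref{mom} and $\min\{S,\tau\}^2\le S^\alpha\tau^{2-\alpha}$. The right-hand side of \eqref{comm} is $\lesssim\theta\tau^{1-\alpha}S^\alpha$ if $\alpha\ge1$, and is at most $(\theta S)^\alpha(B\tau)^{1-\alpha}$ if $\alpha<1$. With \eqref{right} and \eqref{mom}, this proves the first bound in \eqref{bv}. For \eqref{bvlog}, average \eqref{right} and \eqref{comm} over $\tau$ and use
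\[
\int_0^{2S}\min\{\theta S,B\tau\}\frac{d\tau}{\tau}=\theta S\Big(1+\ln\frac{2B}{\theta}\Big)\lesssim\theta\ln(e/\theta)\,SB.\qedhere
\]
\end{proof}

For Theorem \ref{thm:pair} we use the Fourier transform $\hat\nu(\omega)=\int e^{\ii\omega^Tx}\nu(x)dx$. A marginal is symmetric exactly when the characteristic function is real on the corresponding line. We will build a phase that vanishes on the coordinate axes and is linear on an axis of $Q$, by summing dilations of a single function.

For a nonnegative integrable $\nu$, let $\nu_v$ be its marginal density in the unit direction $v$, and define
\[
[\nu]=\sup_{\|v\|=1}\Big\{\int|u|^\alpha\nu_v(u)du+\operatorname*{ess\,sup}_u|u|^{1+\alpha}\nu_v(u)\Big\}.
\]
This functional is monotone and subadditive. Pushing $\nu$ forward by $x\mapsto\lambda x$ multiplies it by $\lambda^\alpha$. For an invertible symmetric matrix $A$, let $p_A$ be the density of $AV$, where $V$ has density proportional to $(1+\|x\|^2)^{-(n+4)/2}$. The marginals of $V$ are proportional to $(1+u^2)^{-5/2}$, so $[p_A]\lesssim\|A\|^\alpha$. We will use the following fact.

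\medskip\noindent(F)\ \emph{If $k_0$ is real, odd, smooth and supported in $3\B$, then $\ii k_0(A\omega)$ is the Fourier transform of a real odd function bounded in absolute value by $Cp_A$. The constant $C$ depends only on $n$ and on bounds for finitely many derivatives of $k_0$.}\medskip

\noindent For $A=I$ this is the rapid decay of the inverse transform. The general case follows by pushing forward by $A$.

Fix an even smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

\begin{lemma}\label{lem:gadget}
Let $\theta=\theta(Q)>0$ and $R\in[2,2/\theta]$. There are a column $q$ of $Q$ and a real odd function $\kappa$, with $\hat\kappa=\ii k$, such that
\begin{enumerate}
\item[(i)] $k$ vanishes on every coordinate axis and on $q^\perp$;
\item[(ii)] $k(tq)=t(\chi(t)-\chi(Rt))$ for all $t\in\R$;
\item[(iii)] $\int|\kappa|\lesssim(R\theta)^{-1}$ and $[|\kappa|]\lesssim R^{\alpha-1}/\theta$.
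\end{enumerate}
\end{lemma}

\begin{proof}
Take the second largest absolute entry in each column of $Q$, and let $z$ be the maximum of these numbers. We claim that $\theta\le nz$. This is clear if $z\ge1/n$. Otherwise, each column has an entry whose square is at least $1-(n-1)z^2>1/2$, and these entries lie in distinct rows. For a suitable signed permutation $P$, the Frobenius norm then satisfies $\|QP-I\|_F^2\le2n(n-1)z^2$, which proves the claim. Hence there are a column $q$ and indices $a\ne b$ with $|q_a|=\max_i|q_i|$ and $|q_b|\ge\theta/n$.

Write $\omega=tq+w$ with $w\perp q$, and set
\[
k(\omega)=\frac{\omega_b}{q_b}\,\big(\chi(t)-\chi(Rt)\big)\,\chi(4R\|w\|).
\]
Property (ii) is immediate. If $k(\omega)\ne0$, then $|t|\ge1/R$ and $\|w\|\le1/(2R)$, so $t^2\ge\frac45\|\omega\|^2$. This excludes $q^\perp$. It also excludes the axes $\R e_i$ with $i\ne a$, because $q_i^2\le1/2$. On $\R e_a$ we have $\omega_b=0$. This proves (i).

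Since $\omega_b/q_b=t+w_b/q_b$, the function $k$ is a signed sum of the four terms
\[
\frac1r\,k_1(A_r\omega),\qquad\frac1{Rq_b}\,k_2(A_r\omega),\qquad r\in\{1,R\},
\]
where $k_1=t\chi(t)\chi(4\|w\|)$, $k_2=w_b\chi(t)\chi(4\|w\|)$ and $A_r=rqq^T+R(I-qq^T)$. The derivatives of $k_1$ and $k_2$ are bounded uniformly in $q$, and $\|A_r\|=R$. All four coefficients are $\lesssim(R\theta)^{-1}$ in absolute value, because $R\theta\le2$. Now (F) gives the existence of $\kappa$ and property (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:pair}}]
\emph{Step 1: construction.} If $M\ge1$, take $q$ and $k$ from Lemma \ref{lem:gadget}. If $M=0$, let $q$ be any column of $Q$. Define real odd functions $\beta$ and $\psi$ by
\[
\hat\beta(\omega)=\ii d\sum_{m=0}^{M-1}\tau_m^{-1}k(\tau_m\omega),\qquad
\hat\psi(\omega)=\ii d\,(q^T\omega)\,\chi(\tau_M\|\omega\|).
\]
By Lemma \ref{lem:gadget}(iii) and \eqref{cond},
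\[
\int|\beta|+[|\beta|]\lesssim\frac d\theta\sum_{m=1}^M(\tau_m^{-1}+\tau_m^{\alpha-1})\lesssim1
\]
if $M\ge1$, while $\beta=0$ if $M=0$. By (F), $|\psi|\le C(d/\tau_M)p_{\tau_MI}$ for some $C=C(n)$. Condition \eqref{cond} implies $d\le1$ and $d/\tau_M\le\tau_M^{-\alpha}$; for the latter, use its first inequality if $M=0$ and its second otherwise. Therefore
\[
\nu_*=|\beta|+C\tau_M^{-\alpha}p_{\tau_MI},\qquad\nu_0=\nu_*+\beta,\qquad\nu_1=\nu_*+\beta+\psi
\]
are nonnegative. They have a common mass $\lambda\lesssim1$ and satisfy $[\nu_j]\lesssim1$. The function $\nu_*$ is even.

Let $W$ have an even Schwartz density $p^W$ whose Fourier transform vanishes outside $\B$. For example, take the normalized square of the inverse transform of an even bump supported in $\frac12\B$. For $j\in\{*,0,1\}$, let
\[
X_j=W+J_1+\dots+J_L,
\]
where $L$ is Poisson with mean $\lambda$, the $J_l$ have density $\nu_j/\lambda$, and all these variables are independent. Data processing and the bound of $\mathrm{KL}$ by the chi-square divergence give (ii):
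\[
\mathrm{KL}(X_1\|X_0)\le\lambda\,\mathrm{KL}\Big(\frac{\nu_1}\lambda\Big\|\frac{\nu_0}\lambda\Big)\le\int\frac{\psi^2}{\nu_0}\le Cd^2\tau_M^{\alpha-2}.
\]

\emph{Step 2: tails.} Fix a unit vector $v$ and condition on $L=l$. If $l+1$ numbers sum to $u$, one of them has absolute value at least $|u|/(l+1)$. Hence the conditional density of $v^TX_j$ is at most
\[
(l+1)^{1+\alpha}\big([p^W]+l[\nu_j]/\lambda\big)|u|^{-1-\alpha}.
\]
Its conditional $\alpha$th absolute moment is at most $(l+1)([p^W]+l[\nu_j]/\lambda)$. Note that $\E[L(L+1)^3]/\lambda=\E(L+2)^3\lesssim1$, and that $v^TW$ has a bounded density. Thus $v^TX_j$ has $\alpha$th absolute moment $\lesssim1$ and density $\lesssim(1+|u|)^{-1-\alpha}$. Both bounds survive a shift by $d\le1$.

\emph{Step 3: exact symmetry.} The characteristic function $\Phi$ of $X_*$ is real and vanishes outside $\B$. Those of $X_0$ and $X_1$ are $\Phi e^{\hat\beta}$ and $\Phi e^{\hat\beta+\hat\psi}$. By Lemma \ref{lem:gadget}(i), the first is real on every coordinate axis and the second is real on $q^\perp$. So all coordinates of $X_0$ are symmetric, as are the components of $X_1$ along the columns of $Q$ other than $q$. Along $q$, the sum defining $\hat\beta$ telescopes to $\ii dt(\chi(\tau_0t)-\chi(\tau_Mt))$. Hence $\zeta=q^TX_1-d$ has characteristic function
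\begin{equation}\label{cf}
\Phi(tq)\exp\big(\ii dt(\chi(\tau_0t)-1)\big).
\end{equation}
If $\tau_0=1$, the exponential equals $1$ wherever $\Phi(tq)\ne0$, so $\zeta$ is symmetric.

\emph{Step 4: near symmetry of $\zeta$ for general $\tau_0$.} Let $Y=q^TX_*$, which is symmetric, and define $\gamma:\R\to\R$ by $\hat\gamma(t)=\ii dt\chi(\tau_0t)$. By \eqref{cf}, the law of $\zeta$ is the convolution of the law of $Y$ with the signed measure
\[
\mathsf m=\delta_{-d}*\sum_{l\ge0}\gamma^{*l}/l!.
\]
By scaling, $\int(1+|u|)^{1+\alpha}|\gamma(u)|du\lesssim d\tau_0^\alpha\le1$. The weight $(1+|u|)^{1+\alpha}$ is submultiplicative, so its integral against $|\mathsf m|$ is also $\lesssim1$. Since $\hat{\mathsf m}=1$ near zero, $\mathsf m$ has first moment zero. For $r>0$, put
\[
\Psi_1(u)=\E\Pi_r(Y+u)-u,\qquad\Psi_2(u)=r\big(\PP(Y+u>r)-\PP(Y+u<-r)\big).
\]
Both functions vanish at $0$. By Step 2, their derivatives are $\mathcal O(r^{-\alpha})$ for $|u|\le r/2$. For $|u|>r/2$, both are bounded by $3|u|\lesssim r^{-\alpha}|u|^{1+\alpha}$. Thus $|\Psi_i(u)|\lesssim r^{-\alpha}(1+|u|)^{1+\alpha}$ for all $u$. Integrating against $\mathsf m$ gives
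\[
|\E\Pi_r(\zeta)|+r|\PP(\zeta>r)-\PP(\zeta<-r)|\lesssim r^{-\alpha}\qquad\forall r>0.
\]
The left-hand side also bounds $|\E[\zeta1\{|\zeta|\le r\}]|$.

We have verified \eqref{tail} and \eqref{near} for all the required marginals, for all $u\ne0$ and $r>0$, with a constant depending on $(n,\alpha)$ in place of $\Lambda$. Multiplying the variables by $c\le1$ multiplies this constant by at most $c^\alpha$. This proves (i).
\end{proof}

\subsection{Proof of the Results in Section \ref{sec:cvx}}\label{pf:cvx}

We use the standard one-step inequality, in the form given in the proof of \cite[Lemma 4]{he}. Let $f$ be $\mu$-strongly convex, $x\in\mathrm{dom}\,h$, $x^+=\mathrm{prox}_{\eta h}(x-\eta g)$ and $\varepsilon=\nabla f(x)-g$. Then
\begin{equation}\label{step}
F(x^+)-F^*\le\Big(\frac1{2\eta}-\frac\mu2\Big)\|x-x^*\|^2-\frac{\|x^+-x^*\|^2}{2\eta}+\varepsilon^T(x-x^*)+\eta(\|\varepsilon\|^2+1).
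\end{equation}
To see this, add the two inequalities
\begin{align*}
h(x^+)-h(x^*)&\le g^T(x^*-x^+)+\tfrac1{2\eta}\big(\|x-x^*\|^2-\|x^+-x^*\|^2-\|x^+-x\|^2\big),\\
f(x^+)-f(x^*)&\le\nabla f(x)^T(x^+-x^*)-\tfrac\mu2\|x-x^*\|^2+\|x^+-x\|,
\end{align*}
the second of which uses $\|x^+-x\|\le2$. Then apply Young's inequality to $(\|\varepsilon\|+1)\|x^+-x\|$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\theta=\theta(\cQ)$.

\emph{Upper bounds.} Run $K$ steps of \eqref{alg} with an estimator whose bias is at most $\Delta$ and whose mean squared error is at most $\sigma^2$, where $\sigma\ge1$. If $\mu=0$, take $\eta_k=1/(\sigma\sqrt K)$ and sum \eqref{step}. The average of $x^1,\dots,x^K$ has expected error $\lesssim\Delta+\sigma/\sqrt K$. If $\mu>0$, take $\eta_k=4/(\mu(k+2))$ and use $\Delta\|x-x^*\|\le\frac\mu4\|x-x^*\|^2+\Delta^2/\mu$. With $r_k^2=\E\|x^k-x^*\|^2$, this gives
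\[
\E[F(x^{k+1})-F^*]\le\frac\mu8\big(kr_k^2-(k+2)r_{k+1}^2\big)+\frac{\Delta^2}\mu+2\eta_k\sigma^2.
\]
After multiplication by $k+1$ the distance terms telescope, as in \cite{ljsb}. The corresponding weighted average has expected error $\lesssim\Delta^2+\sigma^2/K$.

We now check that \eqref{thr} gives $\Delta+\sigma/\sqrt K\lesssim\rho(K,\theta)$. Note that $\iota\bar\tau^{-\alpha}\le\bar\tau^{1-\alpha/2}K^{-1/2}=\rho(K,0)$. We apply Lemma \ref{lem:bv} in each case.
\begin{itemize}
\item Let $\alpha>1$. The bias bound decreases in $\tau$. At $\tau=(\theta^2K)^{1/\alpha}$, both $\theta\tau^{1-\alpha}$ and $\tau^{1-\alpha/2}K^{-1/2}$ equal $\phi(K,\theta)$. The claim follows.
\item Let $\alpha=1$ and $\theta\le K^{-1/4}$. The bound is $\rho(K,0)+\theta$, and $\theta\le4\phi(K,\theta)$.
\item Let $\alpha=1$ and $\theta>K^{-1/4}$, so that $K\ge2$. By \eqref{bvlog} and $\sigma^2\lesssim K^{2/5}$, the bound is $\phi(K,\theta)+K^{-3/10}$. Moreover, $\phi(K,\theta)\ge K^{-1/4}/\ln(eK)\gtrsim K^{-3/10}$.
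\item Let $\alpha<1$. Since $\tau\le\bar\tau$, we have $\sigma/\sqrt K\lesssim\rho(K,0)$. In the symmetric model, $\tau=1$ and $\Delta\lesssim\theta^\alpha$. In the nearly symmetric model, $\theta^\alpha\tau\le1$ gives $\Delta\lesssim\tau^{-\alpha}=\max\{\rho(K,0),\theta^{\alpha^2}\}$.
\end{itemize}
In the symmetric model a step costs $2\ell+1$ queries, which changes $\rho$ only by a constant factor. If the budget does not allow one step, return $x^0$, whose error is at most $2$.

\emph{Lower bounds.} Choose $Q\in\cQ$ with $\theta(Q)=\theta$. For any $(\tau_0,R,M)$ allowed in Theorem \ref{thm:pair}, put
\[
d^*=\min\Big\{\tau_0^{-\alpha},\ \ \theta\Big(\sum_{m=1}^M\tau_m^{\alpha-1}\Big)^{-1},\ \ \tau_M^{1-\alpha/2}K^{-1/2}\Big\},
\]
omitting the middle entry if $M=0$. Apply Theorem \ref{thm:pair} with $d$ a small constant multiple of $d^*$, so that $K\cdot\mathrm{KL}(X_1\|X_0)\le1/2$. Let $c\le\min\{c_0,1\}$ be a constant, with $c\le\mu$ if $\mu>0$, and let $\delta=cd/2$. For $j=0,1$, consider on $\B$ the instance
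\[
f_j(x)=\tfrac\mu2\|x\|^2+(2j-1)\delta\,q^Tx,\qquad G_j(x)=\mu x-\delta q+cX_j.
\]
The noise vectors are $cX_0$ and $c(X_1-dq)$. Both instances therefore belong to the nearly symmetric model, and to the symmetric model if $\tau_0=1$.

At every point of $\B$, the two optimality gaps sum to at least $2\delta$ if $\mu=0$, and to at least $\delta^2/\mu$ if $\mu>0$. In both instances, the output of a method is the same randomized function of $K$ independent copies of $X_j$. By Pinsker's inequality, the two output laws are within total variation $1/2$. Hence $\mathcal E_0\gtrsim d^*$, and $\mathcal E_\mu\gtrsim(d^*)^2$ for $\mu>0$. It remains to choose the parameters.
\begin{itemize}
\item The choice $M=0$, $\tau_0=\bar\tau$ gives $d^*=\rho(K,0)\ge K^{-1/2}$. In the remaining cases we may assume $\theta>0$.
\item Let $\alpha>1$. If $\theta^2K<1$, then $\phi(K,\theta)\le K^{-1/2}$ and we are done. Otherwise take $\tau_0=1$, $R=2$, and the least $M\ge1$ with $2^M\ge(\theta^2K)^{1/\alpha}$. The sum is of the order of its last term, so $d^*\gtrsim\phi(K,\theta)$.
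\item Let $\alpha=1$ and $R=2/\theta$. If $K<R$, then $\phi(K,\theta)\lesssim\sqrt\theta\lesssim K^{-1/2}$ and we are done. Otherwise take $\tau_0=1$ and $M=\lceil\ln K/\ln R\rceil$. Then $d^*=\theta/M\gtrsim\phi(K,\theta)$.
\item Let $\alpha<1$. Take $R=2/\theta$ and $M$ so large that the third entry exceeds $1$. The sum is of the order of its first term, so $d^*\gtrsim\min\{\tau_0^{-\alpha},\theta^\alpha\tau_0^{1-\alpha}\}$. This minimum equals $\theta^\alpha$ for $\tau_0=1$, and $\theta^{\alpha^2}$ for $\tau_0=\theta^{-\alpha}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Rotation by $Q$ is a bijection from the instances with axes $I$ to those with axes $Q$, and it preserves the expected error of a $Q$-equivariant method. The worst-case error of such a method for $\cQ=\{I\}$ thus equals its worst-case error for $\cQ=\{I,Q\}$, and Theorem \ref{thm:main} applies. If $\alpha<2$ and $\theta(Q)>0$, then $\rho(K,\theta(Q))/\rho(K,0)\to\infty$; for $\alpha>1$ this uses $(\alpha-1)/\alpha<\alpha/(\alpha+2)$. Conversely, \eqref{alg} started at $0$ is equivariant under every signed permutation.
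\end{proof}

Running \eqref{alg} from $0$ in a Haar-random basis, with $\theta=1$ in \eqref{thr}, gives a rotation-equivariant method. This supplies the equivariant upper bounds in Table \ref{tab}.

\subsection{Proof of the Result in Section \ref{sec:ncvx}}\label{pf:ncvx}

In this subsection, constants depend only on $(\alpha,\Lambda)$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ncvx}}]
\emph{Upper bounds.} Consider the momentum method \cite[Algorithm 2]{he}, started at $x^0=m^0=0$, with step size $\eta\le1/4$ and momentum weight $4\eta$. The proof of \cite[Lemma 5]{he} uses the gradient estimator only through its bias $\Delta$ and its mean squared error $\sigma^2$. Summing that lemma gives
\[
\frac1K\sum_{k=1}^K\E\,\dist^2(0,\partial F(x^k))\le\frac{16(F(0)-F^*+1)}{K\eta}+128\Delta^2+256\eta\sigma^2.
\]
So $\mathcal O((1+\sigma^2)\epsilon^{-4})$ steps suffice if $\Delta\le\epsilon/32$.

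For (i), use the coordinate-wise median of $2\ell+1$ answers. Let $s_i=(\E|N_i|^\alpha)^{1/\alpha}$. The error in coordinate $i$ exceeds $us_i$ with probability $\lesssim u^{-3}$ for $u\ge1$, and it is symmetric. Hence $\Delta=0$ and $\sigma^2\lesssim\sum_is_i^2\le(\E\|N\|^\alpha)^{2/\alpha}$, by the triangle inequality in $\ell_{2/\alpha}$. For (ii), use $G\min\{1,\tau/\|G\|\}$. Then $\Delta\lesssim\tau^{1-\alpha}$ and $\sigma^2\lesssim\tau^{2-\alpha}$, and we take $\tau\asymp\epsilon^{-1/(\alpha-1)}$. This method is rotation-equivariant.

\emph{Lower bound.} We follow the zero-chain and random-rotation scheme of \cite{cdhs,arjevani}. The new ingredient is noise with symmetric coordinates that erases the next link of the chain.

\emph{Step 1: the noise.} We truncate and smooth \eqref{toy}. Let $a_0$ be uniform on $[-\frac12,\frac12]$, let $a_m=2^m(1+a_0)-1$, and fix $M\ge1$. Choose $(a_m,a_m,-a_{m+1})$ with probability $2^{-m-1}$ for $0\le m<M$, and choose $(a_M,0,0)$ with probability $2^{-M}$. Call the last outcome \emph{exceptional}. Let $X$ be a uniformly random permutation of the chosen triple. Then $X_1+X_2+X_3=-1$ unless the outcome is exceptional.

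In the law of each $X_i$, the laws of $a_m$ and $-a_m$ both have weight $2^{-m}/3$ for $1\le m\le M$. The remaining weight is on the law of $a_0$ and on the point $0$. So $X_i$ is symmetric. Moreover, $\E\|X\|^\alpha\lesssim2^{M(\alpha-1)}$. Since $a_m$ has density at most $2^{-m}$ and $|a_m|\le2^{m+1}$, the continuous part of the law of $X_i$ has density
\[
\lesssim u^{-2}1\{|u|\le2^{M+1}\}\lesssim2^{M(\alpha-1)}|u|^{-1-\alpha}.
\]

\emph{Step 2: the objective.} Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\varphi\ge0$ be smooth and nondecreasing, with $\varphi'=1$ on $[-1,1]$ and $\varphi'=0$ outside $(-2,2)$. For $y\in\R^T$, put $y_0=1$ and
\[
H(y)=-\sum_{j=1}^T\Big(\psi(y_{j-1})\varphi(y_j)+\int_0^{y_j}\psi(-u)du\Big).
\]
Then
\[
-\partial_jH=\psi(y_{j-1})\varphi'(y_j)+\psi(-y_j)+\psi'(y_j)\varphi(y_{j+1}),
\]
where the last term is absent for $j=T$. The partial derivatives are bounded and nonpositive, and $\partial_jH=0$ if $y_j\ge2$. The Hessian is tridiagonal with bounded entries. If $y_T<1$, the first index $j$ with $y_j<1$ satisfies $\partial_jH\le-1$.

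For $j\le T$, let $u_j=(e_{3j-2}+e_{3j-1}+e_{3j})/\sqrt3$. Put $r=4\sqrt T$, $y_j(x)=ru_j^Tx$ and $f(x)=cr^{-2}H(y(x))$. Assumption \ref{asp:f} holds for a small absolute constant $c$. We have
\[
-x^T\nabla f(x)=cr^{-2}\sum_j|\partial_jH|\,y_j\le2\sqrt T\,cr^{-2}\|\nabla H\|=\tfrac12\|\nabla f(x)\|.
\]
Thus $\|\nabla f(x)+\lambda x\|^2\ge\frac34\|\nabla f(x)\|^2$ whenever $\|x\|=1$ and $\lambda\ge0$. It follows that
\begin{equation}\label{large}
x\in\B,\ \ y_T(x)<1\quad\Longrightarrow\quad\dist^2(0,\partial F(x))\ge\tfrac34c^2r^{-2}.
\end{equation}

\emph{Step 3: the oracle.} Let $j=j(x)\le T+1$ be the least index such that $|y_i(x)|\le\frac12$ for all $i\in[j,T]$. Then $u_i^T\nabla f(x)=0$ for $i>j$. Define
\[
G(x)=\nabla f(x)+\sqrt3\,\big(u_j^T\nabla f(x)\big)X^{(j)}+Z.
\]
Here $X^{(j)}$ is a copy of $X$ placed in the $j$th block of three coordinates, and the middle term is omitted if $j=T+1$. The vector $Z$ is independent and uniform on a centered ball of small constant radius at most $\frac12$; it gives every coordinate a density. The coefficient of $X^{(j)}$ is $\mathcal O(1/r)$. By Step 1, for large $T$ we can choose $M$ with $2^M\asymp r^{\alpha/(\alpha-1)}$ so that the noise is symmetric along $I$ and $\E\|N(x)\|^\alpha\le\Lambda$.

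Let $E$ be the span of $e_1,\dots,e_{3T}$. By construction, $G(x)-Z$ lies in $E$ and is orthogonal to $u_i$ for all $i>j(x)$. Unless the outcome is exceptional, it is also orthogonal to $u_{j(x)}$.

\emph{Step 4: random rotation.} Run a method with $K\le2^MT/4$ queries on the rotation of this instance by a Haar-distributed $Q$. Regard the output as query $K+1$. Write the queries as $Qx^k$ and the answers as $Qg^k$, and let $S_k=\mathrm{span}\{x^l,g^l:l<k\}$.

Each stage of the interaction reveals the image or the preimage under $Q$ of one vector, which is determined by the earlier data and independent randomness. So, given the earlier vectors and their images, $Q$ is uniform among the orthogonal matrices with the observed restriction to $S_k$. The component of $x^k$ orthogonal to $S_k$ therefore has a uniform direction in $S_k^\perp$. We may generate this direction by projecting a fresh standard Gaussian vector onto $S_k^\perp$.

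Let $\mathcal Z$ be the span of these $K+1$ Gaussian vectors and the $K$ copies $Z^l$ of $Z$. By induction,
\begin{equation}\label{span}
x^k\in\mathcal Z+\mathrm{span}\{g^l-Z^l:l<k\}.
\end{equation}
Let $E_i=E\cap u_i^\perp$. For large $n$, the space $E_i+\mathcal Z$ is the orthogonal sum of $E_i$ and a uniformly random $(2K+1)$-dimensional subspace of $E_i^\perp$. The projection of $u_i$ onto it has expected squared length $(2K+1)/(n-3T+1)$. Take $n\ge3T+16r^2T(2K+1)$. By Markov's inequality and a union bound, with probability at least $3/4$ all $T$ of these projections have length at most $1/(2r)$.

Let $b_k$ count the exceptional outcomes before query $k$. We claim that, on the event just described, $j(x^k)\le b_k+1$ for all $k$. Suppose this holds for all $l<k$. By Step 3, $g^l-Z^l\in E_i$ for all $l<k$ and $i>b_k$. For such $i$, \eqref{span} gives $x^k\in E_i+\mathcal Z$. Since $\|x^k\|\le1$, we obtain $|y_i(x^k)|\le\frac12$, which proves the claim.

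Finally, $\PP(b_{K+1}\ge T)\le K2^{-M}/T\le1/4$. So $y_T(x^{K+1})\le\frac12$ with probability at least $1/2$. By \eqref{large}, some rotation of the instance has $\E\,\dist^2(0,\partial F(\hat x))\ge3c^2/(128T)$. Choose $T\asymp\epsilon^{-2}$ so that this exceeds $\epsilon^2$. Then more than $2^MT/4\asymp\epsilon^{-(3\alpha-2)/(\alpha-1)}$ queries are necessary. The statement for equivariant methods follows as in Corollary \ref{cor}.
\end{proof}

\subsection{Proof of the Result in Section \ref{sec:cauchy}}\label{pf:cauchy}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cauchy}}]
The limit exists because $\mathcal D_K$ is nonincreasing.

\emph{Lower bound.} By \cite[Theorem 4.2]{prww}, $n$ standard Cauchy variables can be coupled to have the constant sum $C$ if and only if $|C|\le n\ln(n-1)/\pi$. So there is a vector $N$ with the required marginals and $\one^TN=nc$, where $c=s\ln(n-1)/\pi$ and $\one$ is the all-ones vector. Let $f(x)=\frac\mu2\|x\|^2-c\one^Tx$. The bound on $s$ ensures Assumption \ref{asp:f} and $x^*=c\one/\mu\in\B$.

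The oracle is $G(x)=\mu x+(N-c\one)$, and $N-c\one\perp\one$. It is therefore unchanged when the instance is rotated by $I-2\one\one^T/n$. For an equivariant method, this gives $\E[\one^T\hat x]=0$. Hence $\E\|\hat x-x^*\|^2\ge\|x^*\|^2=nc^2/\mu^2$.

\emph{Upper bound.} Let $g=G\min\{1,\tau/\|G\|\}$, where $\ln\tau$ is uniform on $[0,\ln T]$. The $\mathcal O$-terms below refer to $T\to\infty$, depend on $(n,s)$, and are uniform over instances and query points. Define
\[
w(r)=\int_1^T\min\{1,t/r\}\frac{dt}t.
\]
Then $0\le w(r)\le T/r$ and $0\le-w'(r)\le1/r$. Averaging over $\tau$ gives
\[
(\ln T)\,\E\big[\Pi_\tau(G_i)-g_i\big]=\E\big[G_i\big(w(|G_i|)-w(\|G\|)\big)\big].
\]
The integrand is at most $T$ on the event $\{\|G\|>T\}$, which has probability $\mathcal O(1/T)$. On the complement it is at most
\[
G_i^+\ln\frac{\|G\|}{G_i^+}\le(\ln(2n)-1)\,G_i^++\frac1{2n}\sum_{j=1}^n|G_j|,
\]
by the inequality $\ln z\le\ln(2n)-1+z/(2n)$. Each $G_j$ is Cauchy with scale $s$ and center in $[-1,1]$, so
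\[
\E\big[G_j^\pm1\{|G_j|\le T\}\big]=\frac s\pi\ln T+\mathcal O(1).
\]
Combining these bounds, and repeating the argument for $-G$, we obtain
\[
\big|\E[\Pi_\tau(G_i)-g_i]\big|\le\frac s\pi\ln(2n)+\mathcal O(1/\ln T).
\]
For fixed $\tau$, the argument for \eqref{right} gives $\E\Pi_\tau(G_i)-\nabla_if(x)=\mathcal O(1/\tau)$, and this averages to $\mathcal O(1/\ln T)$. Hence the bias of $g$ is at most
\[
\Delta_T=\frac{s\sqrt n}\pi\ln(2n)+\mathcal O(1/\ln T).
\]

Run \eqref{alg} from the origin with this estimator and $\eta=K^{-1/2}$. This method is rotation-equivariant. Let $r_k^2=\E\|x^k-x^*\|^2$. By \eqref{step} and $F(x^+)-F^*\ge\frac\mu2\|x^+-x^*\|^2$,
\[
\frac\mu2(r_k^2+r_{k+1}^2)\le\frac{r_k^2-r_{k+1}^2}{2\eta}+\Delta_Tr_k+\eta\big((T+1)^2+1\big).
\]
Let $\bar r^2=K^{-1}\sum_{k<K}r_k^2$. Averaging over $k$ gives $\mu\bar r^2\le\Delta_T\bar r+o(1)$ as $K\to\infty$, uniformly over instances. The average of $x^0,\dots,x^{K-1}$ has root mean squared error at most $\bar r$. Thus $\lim_K\mathcal D_K\le\Delta_T/\mu$, and letting $T\to\infty$ completes the proof.
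\end{proof}

\begin{thebibliography}{99}\small

\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.

\bibitem{armacki} A.~Armacki, D.~Bajovi\'c, D.~Jakoveti\'c, and S.~Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093, 2025.

\bibitem{cdhs} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem{chenshepp} R.~Chen and L.~A. Shepp. On the sum of symmetric random variables. \emph{Amer. Statist.}, 37, 1983.

\bibitem{ferguson} T.~S. Ferguson. A representation of the symmetric bivariate Cauchy distribution. \emph{Ann. Math. Statist.}, 33, 1962.

\bibitem{gao} Y.~Gao, A.~Rodomanov, and S.~U. Stich. Non-convex stochastic composite optimization with Polyak momentum. In \emph{ICML}, 2024.

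\bibitem{he} C.~He. Bias-variance trade-off for clipped stochastic first-order methods: From bounded variance to infinite mean. arXiv:2512.14686, 2025.

\bibitem{ljsb} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem{weak} A.~Nekrasova, M.~Sidorov, S.~Chezhegov, A.~Gasnikov, M.~Preobrazhenskaia, I.~Preobrazhensky, and E.~Gorbunov. Weak-$L^\alpha$ noise, strong guarantees: Gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.

\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{ng} A.~Y. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. In \emph{ICML}, 2004.

\bibitem{prww} G.~Puccetti, P.~Rigo, B.~Wang, and R.~Wang. Centers of probability measures without the mean. arXiv:1704.02660, 2017.

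\bibitem{puchkin} N.~Puchkin, E.~Gorbunov, N.~Kutuzov, and A.~Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. In \emph{AISTATS}, 2024.

\bibitem{rubin} H.~Rubin and T.~Sellke. On the distributions of sums of symmetric random variables and vectors. \emph{Ann. Probab.}, 14(1):247--259, 1986.

\bibitem{zhang} J.~Zhang, S.~P. Karimireddy, A.~Veit, S.~Kim, S.~Reddi, S.~Kumar, and S.~Sra. Why are adaptive methods good for attention models? In \emph{NeurIPS}, 2020.

\end{thebibliography}
\end{document}
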